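# Variance Reduction without a Trusted Node: Optimal Non-Convex Rates under Bounded Adversarial Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic gradients are needed to reach $\mathbb E\|\nabla f\|^2\le\epsilon$ for a non-convex $f$ when an adversary may add a vector of norm at most $\delta$ to every gradient. The samples are smooth and have bounded gradient noise. Each sample is used in a single oracle call, at any number of points.

We determine the dimension-independent complexity, up to a constant factor, for every fixed ratio $\epsilon/\delta^2>1$ outside a discrete set. Its exponent in $1/\epsilon$ is a step function of this ratio, with values $2,\frac53,\frac{11}7,\frac{23}{15},\dots$ and jumps at $4,\frac{16}3,\frac{256}{39},\dots$. The uncorrupted rate $\epsilon^{-3/2}$ is therefore impossible at every constant ratio. It returns, up to logarithmic factors, at the threshold $\epsilon/\delta^2\sim\log_2\ln(1/\epsilon)$. We also prove the same trade-off, with the ratio determined up to a constant factor, for heterogeneous Byzantine workers that each serve for one round, in cohorts of fixed size.

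## 1 Introduction

When the sample functions are smooth, variance reduction lowers the cost of reaching $\mathbb E\|\nabla f\|^2\le\epsilon$. Stochastic gradient descent (SGD) uses $O(\epsilon^{-2})$ gradients. The SVRG-type method SCSG uses $O(\epsilon^{-5/3})$ (Lei et al., 2017). Nested and recursive estimators use $\tilde O(\epsilon^{-3/2})$ (Zhou et al., 2018; Fang et al., 2018). The gain comes from subtracting two gradients of the same sample. This cancels sampling noise, but it need not cancel an error chosen by an adversary.

Khanduri et al. (2019) combined variance reduction with Byzantine resilience. Their $K$ workers, of which an $\alpha$-fraction are Byzantine, compute batch gradients. The server filters these and runs the SCSG inner loop on its own samples, at a cost of $\tilde O(\epsilon^{-5/3}(K^{-2/3}+\alpha^{4/3}))$ per node. The adversary thus reaches only one term of the estimator, and every gradient difference is trusted.

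We ask how much variance reduction survives when no gradient is trusted, as happens when the server has no data. With errors of norm at most $\delta$ on every gradient, the answer in the model of Section 2 is as follows.

| Fixed ratio $\epsilon/\delta^2$ | $(0,1)$ | $(1,4)$ | $(4,\frac{16}3)$ | $(\frac{16}3,\frac{256}{39})$ | $\cdots$ |
|---|---|---|---|---|---|
| Optimal complexity | impossible | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-5/3})$ | $\Theta(\epsilon^{-11/7})$ | $\cdots$ |

The exponent $5/3$ is suboptimal without corruption. Here it is the best possible exponent, over all algorithms, on a whole interval of ratios.

**Related Work:** Byzantine resilient SGD was analyzed by Alistarh et al. (2018), and variance-reduced versions by Karimireddy et al. (2021) and Gorbunov et al. (2023). Shi et al. (2025) give tight bounds for a class of aggregator-based methods, without smoothness of the samples. These works use workers that persist across rounds.

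Yin et al. (2019) and Gaucher et al. (2026) model the output of a Byzantine filter as an inexact gradient oracle. SGD with biased oracles was analyzed by Ajalloeian and Stich (2020), and limits of biased derivative oracles are studied by Shyam and Bullins (2026). Error accumulation is a classical issue for acceleration (Devolder et al., 2014). For bounded gradient errors and strongly convex objectives, however, the accelerated rate can be kept within a constant factor of the error floor (see Gaucher et al., 2026). We show that the analogous statement for non-convex variance reduction is false. To our knowledge, the dependence of the optimal exponent on $\epsilon/\delta^2$ was not known.

Several of our tools are borrowed. Geometric randomization comes from SCSG, and doubly exponential time scales from Zhou et al. (2018). Combining sensors band by band is complementary filtering (Higgins, 1975). The lower bound builds on the hidden-direction chains of Carmon et al. (2020) and Arjevani et al. (2023). The latter prove that $\epsilon^{-3/2}$ is optimal under mean-squared smoothness. For a chain with individually smooth components in the finite-sum setting, due to Peng et al., see Zhou (2026, Section 5).

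**Contributions:**

- We give an algorithm in which adversarial errors add in squares. A direct analysis of $k$-level nested SVRG needs $\epsilon>(2k-1)^2\delta^2$. Ours needs only $\epsilon>\theta_k\delta^2$, where $\theta_k=k+O(\log k)$.
- We prove that every exponent and every threshold $\theta_k$ is optimal in high dimension. The lower bound holds for all randomized algorithms that do not revisit samples, and its adversary is fixed before the run.
- We transfer the trade-off to Byzantine workers that are heterogeneous and take part in one round each.

## 2 Model and Assumptions

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi)$ over $\mathbb R^d$, starting from $x_0=0$, where $f(0)-\inf f\le\Delta$. The samples satisfy the two assumptions used by Khanduri et al.

**Assumption 1 (Smooth samples).** Every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise).** $\|\nabla f(x;\xi)-\nabla f(x)\|\le\mathcal V$ for all $x$ and $\xi$.

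**Definition ($\delta$-corrupted oracle).** A call names points $x^1,\dots,x^m$ and costs $m$. The oracle draws a fresh $\xi$ and returns $\nabla f(x^i;\xi)+e^i$ for each $i$, where $\|e^i\|\le\delta$. The errors may depend on the problem, the history, the points and $\xi$, but not on future randomness.

Let $\mathsf N$ be the least budget with which a randomized algorithm can guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ for every dimension, problem and adversary.

**Remark.** A sample cannot be queried again in a later call. SCSG, SPIDER and nested SVRG respect this restriction, and our lower bound uses it.

No $\epsilon<\min\{\delta^2,2L\Delta\}$ is attainable. Indeed, the adversary can make the two functions $Lx^2/2\pm\delta'x$ look identical, where $\delta'=\min\{\delta,\sqrt{2L\Delta}\}$.

Throughout, we write
$$T=\frac{L\Delta}{\epsilon},\qquad \sigma=\frac{\mathcal V}{\sqrt\epsilon},\qquad c_k=\sigma^{2^k/(2^k-1)},$$
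$$\theta_1=1,\qquad\theta_2=4,\qquad\theta_{k+1}=\frac{\theta_k^2}{\theta_k-1}\quad(k\ge2).$$

## 3 Algorithm

Each sample is evaluated at the current iterate and at $n$ earlier iterates. These $n+1$ evaluations are called *channels*. Channel $i$ looks back a geometric number of steps $Z_i\in\{0,1,\dots\}$ with mean $\ell_i$, where $\ell_0=0$. The generating function of such a lag is
$$G_\ell(z)=\frac1{1+\ell(1-z)}.$$
A power series $F(z)=\sum_m F[m]z^m$ acts on sequences by $(Fy)_t=\sum_{m\le t}F[m]\,y_{t-m}$. We write $\|F\|_2^2=\sum_mF[m]^2$.

> **Algorithm 1.** *Input:* mean lags $\ell_i$, filters $F_i$, batch size $B$, horizon $R$.
>
> 1. Let $\mu$ be the mean answer of $\lceil\sigma^2\rceil$ calls at $x_0$.
> 2. For $t=0,\dots,R-1$:
>    - Make $B$ calls. In each, draw fresh lags and query $x_{\max(t-Z_i,0)}$ for $i=0,\dots,n$.
>    - Let $y^i_t$ be the mean answer in channel $i$, minus $\mathbb P(Z_i>t)\,\mu$.
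>    - Set $v_t=\sum_i(F_iy^i)_t$ and $x_{t+1}=x_t-v_t/(2L)$.
> 3. Output one of $x_0,\dots,x_{R-1}$, chosen uniformly.

**Filtering Step:** Regard $\nabla f(x_t)$ as a signal in $t$, and consider its component at one time scale. Channels with much shorter lags contain this component. Channels with much longer lags do not, but they still share most of the sampling noise. Subtracting the second kind from the first keeps the signal and reduces the noise. We use a different subtraction in each frequency band, so that errors in different bands add in squares.

Fix a depth $k\ge1$ and a slack $\gamma\in(0,\frac12]$, and put $\nu=\gamma/100$. For $k=1$, take $n=0$, $F_0=1$ and a weight $\lambda_0=1$. This is minibatch SGD.

For $k\ge2$, put $J=\lceil1/\nu\rceil$, $n=(k-1)J$ and $\Gamma=8(n+1)/\nu$. Group 1 consists of channel 0, with weight $\lambda_0=2$. Groups $2,\dots,k$ consist of $J$ consecutive channels each. Let $\Theta_1=2$, let $\Theta_j=\theta_j$ for $j\ge2$, and let $\rho_j=c_k^{1-2^{1-j}}$. If channel $i$ has position $m\in\{0,\dots,J-1\}$ in group $j\ge2$, set
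$$\lambda_i=\frac{\Theta_j-\Theta_{j-1}}J,\qquad\tau_i=\Gamma^{4m}\rho_j,\qquad\ell_i=\Gamma^2\tau_i.$$
In all cases $\sum_i\lambda_i=\theta_k$. We write $\lambda(S)=\sum_{i\in S}\lambda_i$.

For a channel $b$ in group $j$, let $S_b^+=\{0\}\cup\{i:i<b\}$. If $j<k$, let $S_b^-$ consist of the channels $i>b$ in groups $j$ and $j+1$. If $j=k$, let $S_b^-$ be empty. Define $h^b\in\mathbb R^{n+1}$ to be $\pm\lambda_i/\lambda(S_b^\pm)$ on $S_b^\pm$ and zero elsewhere. With the conventions $G_{\tau_0}=1$ and $G_{\tau_{n+1}}=0$, the filters are
$$H_b=G_{\tau_b}-G_{\tau_{b+1}},\qquad\tilde F=\sum_{b=0}^nH_bh^b,\qquad Q=\sum_i\tilde F_iG_{\ell_i},\qquad F_i=\tilde F_i/Q.$$
They are rational, so they can be run as linear recursions. They do not depend on the dimension.

## 4 Convergence Guarantees

**Theorem 1.** *For every $k\ge1$ and $\gamma\in(0,\frac12]$ there is $C=(2k/\gamma)^{O(1/\gamma)}$ such that the following holds under Assumptions 1 and 2, whenever $T\ge\sigma\ge C^{2^k}$.*

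*(i) If $\epsilon\ge(1+\gamma)\theta_k\delta^2$, then $\mathsf N\le C\,Tc_k$, and Algorithm 1 attains this bound.*

*(ii) If $\epsilon\le(1-\gamma)\theta_{k+1}\delta^2$, then $\mathsf N\ge Tc_k/C$.*

For fixed $L,\Delta,\mathcal V,k,\gamma$, the hypothesis on $T$ and $\sigma$ holds for all small $\epsilon$. Moreover $Tc_k=\Theta(\epsilon^{-\eta_k})$, where
$$\eta_k=\frac32+\frac1{2^{k+1}-2}.$$

**Corollary 2.** *Fix $L,\Delta,\mathcal V>0$ and $\gamma\in(0,\frac12]$, and let $\epsilon\to0$.*

*(i) If $\epsilon/\delta^2$ is a constant in $(\theta_k,\theta_{k+1})$, then $\mathsf N=\Theta(\epsilon^{-\eta_k})$.*

*(ii) If $\epsilon/\delta^2\ge(1+\gamma)\log_2\ln\frac1\epsilon$, then $\mathsf N\le\epsilon^{-3/2}(\ln\ln\frac1\epsilon)^{O(1)}$.*

*(iii) If $\epsilon/\delta^2\le(1-\gamma)\log_2\ln\frac1\epsilon$, then $\mathsf N\ge\epsilon^{-3/2}\exp\big((\ln\frac1\epsilon)^{\Omega(1)}\big)$.*

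We now return to Byzantine workers, with a server that has no samples. Each round brings a new cohort of $K$ workers. Worker $i$ has its own distribution, which satisfies Assumptions 1 and 2 and has mean $f_i$. In every round,
$$\frac1K\sum_if_i=f,\qquad\frac1K\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.$$
Before the round's randomness is drawn, the adversary picks such a cohort and takes over $\alpha K$ of its workers, which may then send anything. Thus $f$ is the objective of the whole cohort before corruption.

The server names the points at which each fresh sample is evaluated, and it sees every message. Batch sizes follow a schedule fixed in advance. The *cost* is the number of gradients per worker, summed over the rounds.

**Theorem 3.** *Fix $L,\Delta,\mathcal V,K$ and $\alpha\in(0,\frac13]$, with $\alpha K$ an integer. Let $\epsilon\to0$ with $\kappa=\epsilon/(\alpha\zeta^2)$ fixed. There is an absolute constant $C_0$ such that, for every $k\ge1$:*

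*(i) If $\kappa\ge C_0k$, then cost $O(\epsilon^{-\eta_k})$ suffices for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.*

*(ii) If $\kappa\le\theta_{k+1}$, then any protocol that guarantees this in every dimension has cost $\Omega(\epsilon^{-\eta_k})$.*

For large $\kappa$, the optimal exponent is therefore $\frac32+2^{-\Theta(\kappa)}$. A server with its own uncorrupted samples would reach exponent $\frac32$ by running SPIDER. In this model, a trusted node is worth a polynomial factor.

## 5 Conclusion

For samples that are not revisited, the benefit of variance reduction under bounded adversarial errors is governed by the ratio $\epsilon/\delta^2$. We determined all the resulting exponents and the ratios at which they change. We have not treated the ratios $\theta_k$ themselves, fixed dimension, or algorithms that store samples. The exact thresholds and the dependence on $K$ and $\alpha$ in Theorem 3 also remain open.

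## Appendix A. The upper bound

**Proof of Theorem 1(i).** Put $g_t=\nabla f(x_t)$. For a random sequence $a$, write $\|a\|_R^2=\frac1R\sum_{t<R}\mathbb E\|a_t\|^2$. All sequences below are bounded. Smoothness, with $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|v-g\|^2$, gives after summation
$$\|g\|_R^2+\tfrac12\|v\|_R^2\le\frac{4L\Delta}R+\|v-g\|_R^2.\tag{1}$$
With $C_1$ from Lemma 4, choose
$$B=\lceil(n+1)C_1c_k/\nu^2\rceil,\qquad R=\lceil4T/\nu+5\theta_k\ell_n/\nu^2\rceil.$$

Given the past, the uncorrupted answer in channel $i$ has mean $(G_{\ell_i}g)_t+\mathbb P(Z_i>t)g_0$. Hence
$$y^i=G_{\ell_i}g+e^i+s^i+m^i.$$
Here $\|e^i_t\|\le\delta$, the start-up term is $s_t^i=\mathbb P(Z_i>t)(g_0-\mu)$, and $m^i$ is a martingale difference sequence. By Lemma 4(a), $v-g=\sum_iF_i(e^i+s^i+m^i)$. We bound the three parts.

*Adversarial errors.* Extend $e^i$ by zero, and let $\hat e^i$ be its Fourier transform. By Cauchy–Schwarz and Lemma 4(b), on the unit circle
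$$\Big\|\sum_iF_i\hat e^i\Big\|^2\le(1+3\nu)^2\sum_i\lambda_i\|\hat e^i\|^2.$$
Parseval's identity, applied to each realization, gives $\|\sum_iF_ie^i\|_R\le(1+3\nu)\sqrt{\theta_k}\,\delta$.

*Start-up.* We have $\mathbb E\|g_0-\mu\|^2\le(\sqrt\epsilon+\delta)^2\le4\epsilon$ and $\sum_t\mathbb P(Z_i>t)^2\le\ell_n$. The same argument gives
$$\Big\|\sum_iF_is^i\Big\|_R^2\le5\theta_k\ell_n\epsilon/R\le\nu^2\epsilon.$$

*Sampling noise.* Write
$$\sum_iF_im^i=\Big(\sum_iF_i\Big)m^0+\sum_{i\ge1}F_i(m^i-m^0).$$
Martingale differences are orthogonal, so $\|Fm\|_R\le\|F\|_2\|m\|_R$. Assumption 2 gives $\|m^0\|_R^2\le\sigma^2\epsilon/B$. Assumption 1 gives
$$\mathbb E\|m_t^i-m_t^0\|^2\le\frac{L^2}B\mathbb E\|x_t-x_{\max(t-Z_i,0)}\|^2\le\frac1{4B}\mathbb E\Big[Z_i\sum_{\max(t-Z_i,0)\le s<t}\|v_s\|^2\Big].$$
The lag is independent of the past, and $\mathbb EZ_i^2\le3\ell_i^2$. Therefore $\|m^i-m^0\|_R^2\le\ell_i^2\|v\|_R^2/B$. By Lemma 4(c) and the choice of $B$,
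$$\Big\|\sum_iF_im^i\Big\|_R\le\nu(\sqrt\epsilon+\|v\|_R).$$

Together these bounds give $\|v-g\|_R\le a+\nu\|v\|_R$, where $a=(1+6\nu)\sqrt{\epsilon/(1+\gamma)}$. For every real $w$ we have $(a+\nu w)^2-w^2/2\le a^2/(1-2\nu^2)$. So (1) yields
$$\|g\|_R^2\le\nu\epsilon+\frac{1+13\nu}{1+\gamma}\,\epsilon\le\epsilon.$$
The cost is $\lceil\sigma^2\rceil+(n+1)BR$. This is at most $CTc_k$, because $\sigma\le\min\{T,c_k\}$ and $\ell_n\le C_1\sigma$. ∎

**Lemma 4.** *The $F_i$ have no poles in the closed unit disc. For some $C_1=(2k/\gamma)^{O(1/\gamma)}$:*

*(a) $\sum_iF_iG_{\ell_i}=1$;*

*(b) $\sum_i|F_i(z)|^2/\lambda_i\le(1+3\nu)^2$ for $|z|\le1$;*

*(c) $\sigma^2\|\sum_iF_i\|_2^2+\sum_i\ell_i^2\|F_i\|_2^2\le C_1c_k$, and $\ell_n\le C_1\sigma$.*

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Write $|h|_*^2=\sum_i|h_i|^2/\lambda_i$.

We first show that $|h^b|_*^2\le1+\nu$. In group $k$ this quantity is $1/\lambda(S_b^+)\le\frac12$. In a group $j<k$ it is $1/\lambda(S_b^+)+1/\lambda(S_b^-)$. Note that $\Theta_{j+1}-\Theta_j=\Theta_j/(\Theta_j-1)\le2$ for all $j$, so $\lambda_i\le2\nu$ for $i\ge1$. Put $X=\lambda_0+\dots+\lambda_b\in[2,\Theta_j]$. Then
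$$\lambda(S_b^+)\ge X/(1+\nu),\qquad\lambda(S_b^-)=\Theta_{j+1}-X.$$
The convex function $1/X+1/(\Theta_{j+1}-X)$ equals 1 at $X=\Theta_j$ and at $X=\Theta_{j+1}-\Theta_j\le2$. It is thus at most 1 on $[2,\Theta_j]$, which proves the claim.

Now fix $|z|\le1$ and put $s=1-z$. Since $\operatorname{Re}s\ge0$,
$$|G_\ell|\le\min\{1,1/(\ell|s|)\},\qquad|1-G_\ell|\le\ell|s|,\qquad\operatorname{Re}\big(\overline{G_\ell}(1-G_\ell)\big)\ge0.$$
We have $\rho_{j+1}/\rho_j\ge\sigma^{2^{-k}}\ge C$, and we may take $C\ge\Gamma^{4J}$. So consecutive terms of $\tau_1,\ell_1,\dots,\tau_n,\ell_n$ have ratio at least $\Gamma^2$. At most one term $\ell$ of this list satisfies $1/\Gamma<\ell|s|<\Gamma$.

For every other term, round $G_\ell$ to 0 or 1, with error at most $1/\Gamma$. Since $\|h^b\|_1\le2$, this changes $Q$ by at most $8(n+1)/\Gamma=\nu$. It also changes $\tilde F$ by at most $\nu$ in the norm $|\cdot|_*$. The rounded list of values has the form $1,\dots,1,g,0,\dots,0$, where $g$ is the unrounded value if there is one, and is 0 or 1 otherwise.

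- If $g$ stands at $\ell_b$, the rounded $\tilde F$ is $h^b$. The rounded $Q$ is 1, because $h^b_b=0$.
- If $g$ stands at $\tau_b$, the rounded $\tilde F$ is $(1-g)h^{b-1}+gh^b$. Both vectors sum to 1 over $i<b$, so the rounded $Q$ is 1. Both are real, so the squared norm is at most $(1+\nu)\big(|1-g|^2+|g|^2+2\operatorname{Re}\bar g(1-g)\big)=1+\nu$.

Hence $|Q-1|\le\nu$ on the disc, and $|F|_*\le(\sqrt{1+\nu}+\nu)/(1-\nu)\le1+3\nu$. This proves (b) and the absence of poles. Part (a) holds by definition.

For (c), a direct sum gives $\|G_\tau\|_2^2=1/(1+2\tau)$. If $i$ lies in group $j\ge2$, then $h_i^b\ne0$ only for $b$ in groups $j-1$ and above. So $\|F_i\|_2\le4(n+1)/\sqrt{\rho_{j-1}}$, while $\ell_i\le\Gamma^{4J}\rho_j$. The entries of $h^b$ sum to 1 in group $k$ and to 0 otherwise, so $\sum_iF_i=G_{\rho_k}/Q$. Part (c) now follows from $\rho_j^2/\rho_{j-1}=\sigma^2/\rho_k=c_k$ and $\rho_k\le\sigma$. ∎

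## Appendix B. The lower bound

Apart from the quantities of Section 2 and Theorem 1, notation in this appendix is local. Theorem 1(ii) is the case of the next statement in which each round has one sample.

**Proposition 5.** *Assume the hypotheses of Theorem 1(ii). Consider an algorithm that uses fewer than $Tc_k/C$ samples, in rounds of predetermined sizes. At the start of a round, it names for each sample a list of points, whose length is bounded independently of the dimension. Then in some dimension there exist:*

- *a function $f$ with $f(0)-\inf f\le\Delta$;*
- *a mean-zero random function $W(\cdot\,;\xi)$ with $\|\nabla W\|\le\mathcal V$;*
- *for each round, a fixed function $E$ with $\|\nabla E\|\le\delta$.*

*All of them have $(L/3)$-Lipschitz gradients. When the algorithm receives the gradients of $f+W+E$, its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$.*

The objective will have $k$ hidden slopes, which are replaced at $k$ different rates. The adversary extends each slope to a larger region, on which sampling noise conceals it. The regions are nested, so that at any point at most one extension is being paid for.

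### Construction

Let $O_k(\cdot)$ hide factors $(2k)^{O(1)}$, and let $\Lambda$ be a sufficiently large absolute power of $2k/\gamma$. Take $p_j,q_j$ from Lemma 6, and put $a_j=p_j+q_j\le2$.

*Scales.* Let $c=(\sigma/\Lambda^6)^{2^k/(2^k-1)}\ge c_k/\Lambda^{12}$. For $0\le j\le k$, let $N_j$ be the largest power of two not exceeding $c^{1-2^{j-k}}$, and put $r_j=\Lambda N_j$. If $C\ge2\Lambda^6$, then
$$N_k=1,\qquad N_0\le\sigma/\Lambda^6,\qquad N_{j-1}\ge\Lambda^3N_j,\qquad N_{j-1}^2/N_j\ge c/4.$$
Let $N$ be the largest multiple of $N_1$ not exceeding $T/\Lambda^6$. Then $N\ge T/(2\Lambda^6)$.

*Blocks.* The root block $[0,N)$ has level 0. For $j\ge1$, the blocks of level $j$ are the intervals $I=[a,a+N_j)\subseteq[0,N)$ with $N_j\mid a$. Write $b(I)$ for the right endpoint. For $t\in\{1,\dots,N\}$, put $\ell_t=\Lambda^3r_j$, where $j\ge1$ is least with $N_j\mid t$.

*Cutoffs.* Fix a smooth nondecreasing $\phi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
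$$\varrho(s)=\int_0^s(1-\phi(u-1))\,du,\qquad\pi_r(z)=r\varrho(\|z\|/r)\,z/\|z\|.$$
The map $\pi_r$ is the identity on the ball of radius $r$. Its norm is at most $2r$, and its second derivative is $O(1/r)$. Its Jacobian $J_r(z)$ has radial eigenvalue $\varrho'(s)$ and tangential eigenvalue $\varrho(s)/s$, where $s=\|z\|/r$. Since $\varrho$ is concave,
$$0\preceq J_r(z)\preceq J_{r'}(z)\preceq\mathrm{Id}\qquad(r\le r').\tag{2}$$

*Variables.* The variable is $x=(s_1,\dots,s_N,z_1,\dots,z_k)$, where each part lies in $\mathbb R^d$. Draw independent uniform unit vectors $u_1,\dots,u_N$, and one further vector $w_I$ for each non-root block. We call these vectors *keys*. For $I$ of level $j$, set
$$y_t=\langle u_t,\pi_{\Lambda^2\ell_t}(s_t)\rangle,\qquad\omega_I=\langle w_I,\pi_{2\Lambda^2r_j}(z_j)\rangle,$$
$$\phi_t=\phi(y_t/\ell_t-1),\qquad\chi_j=1-\phi\big(\|z_j\|/(\Lambda^2r_j)-1\big),\qquad\chi_0=1.$$

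*Gates.* Let $I=[a,b)$ have level $j$ and parent $P=[a',b')$. Put $\Pi_{\rm root}=1$ and
$$S_I=\phi_a\prod_{a<t<b',\ N_j\mid t}(1-\phi_t),\qquad\Pi_I=\Pi_P\,\chi_{j-1}S_I,$$
where the factor $\phi_a$ is omitted if $a=a'$. The $S_I$ of the children of $P$ sum to 1. So the $\Pi_I$ of one level sum to at most 1.

Let $\psi_m(g)=\phi(4k(g-\frac12)-m+1)$. Define
$$A_I=\psi_{2j-1}(\Pi_I),\qquad B_I=\psi_{2j}(\Pi_I\chi_j),\qquad B_{\rm root}=1.$$
These gates and their derivatives vanish unless $\Pi_I>\frac12$. At any point, therefore, at most one block of each level contributes. Since $\psi_{m+1}(g)>0$ implies $\psi_m(g)=1$, the gates are nested:
$$A_I>0\ \Rightarrow\ B_P=1;\qquad B_I>0\ \Rightarrow\ A_I=1\text{ and }\|z_j\|<2\Lambda^2r_j.\tag{3}$$

*Objective.* Let $\Psi_t$ and $\Phi$ vanish at 0 and have derivatives
$$\Psi_t'(y)=\phi(|y|-1)\big(1-\phi(y-3\ell_t)\big),\qquad\Phi'(y)=1-\phi(|y|-2).$$
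Define
$$\bar f=\sum_t\Big[\frac{\|s_t\|^2}{2\Lambda\ell_t}-4k\Psi_t(y_t)\Big]+\sum_{j=1}^k\frac{\|z_j\|^2}{2\Lambda r_j}-\sum_{j=1}^k\sum_{I\text{ of level }j}A_I\Big[a_j\omega_I+4k\,\phi\Big(\frac{|\omega_I|}{r_j}-1\Big)\Phi(y_{b(I)})\Big].$$

*Noise.* For each block $P$ of level less than $k$, let $\xi_P=g_P\mathbf 1\{\|g_P\|\le2\}$, with independent $g_P\sim\mathcal N(0,\mathrm{Id}/d)$. Define
$$\bar W=\sum_{j=1}^k\sum_{P\text{ of level }j-1}B_P\,r_{j-1}\langle\xi_P,\pi_{r_{j-1}}(z_j)\rangle.$$

*Adversary.* For a *stage* $i\in\{0,\dots,N-1\}$, let $I_0\supseteq I_1\supseteq\dots\supseteq I_k$ be the blocks that contain $i$. Define
$$\bar E_i=\sum_{j=1}^k\Big[a_jA_{I_j}\omega_{I_j}-q_jB_{I_{j-1}}\langle w_{I_j},\pi_{r_{j-1}}(z_j)\rangle\Big].$$
Put $\tau=c/(4\Lambda^3)$. A round that starts after $m$ samples has stage $\lfloor m/\tau\rfloor$ and uses the corresponding $\bar E_i$.

### Proof of Proposition 5

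By decreasing $\delta$, we may assume $\epsilon=(1-\gamma)\theta_{k+1}\delta^2$. Put $\delta'=(1-\gamma/4)\delta\le\sqrt\epsilon$. Obtain $f,W,E$ from $\bar f,\bar W,\bar E_i$ by the rescaling
$$\bar h\mapsto\frac{\Lambda\delta'^2}{L}\,\bar h\Big(\frac{Lx}{\Lambda\delta'}\Big).$$
It multiplies gradients by $\delta'$ and Hessians by $L/\Lambda$. By Lemmas 7 and 8, all Hessians have norm at most $L/3$, and
$$f(0)-\inf f\le\Lambda^6N\epsilon/L\le\Delta,\qquad\|\nabla W\|\le\sqrt\epsilon\,\Lambda^2N_0\le\mathcal V,\qquad\|\nabla E\|\le\delta.$$

We have $\tau N\ge Tc_k/(8\Lambda^{21})$. So for $C\ge8\Lambda^{21}$, the algorithm uses fewer than $\tau N$ samples. By Lemmas 9 and 10, with probability tending to 1 as $d\to\infty$,
$$\|\nabla f(\hat x)\|^2\ge\delta'^2\big(\theta_{k+1}-O_k(1/\Lambda)\big)\ge(1-3\gamma/4)\,\theta_{k+1}\delta^2.$$
For large $d$ the expectation therefore exceeds $\epsilon$. It then does so for some fixed choice of the keys. ∎

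**Lemma 6.** *There are $p_j,q_j\in[0,1]$, for $1\le j\le k$, such that*
$$\sum_j(p_j+q_j)^2=\theta_{k+1},\qquad\sum_{j<l}p_j^2+\max\{p_l,q_l\}^2\le1\quad\text{for every }l.$$

*Proof.* For $k=1$, take $p_1=q_1=1$. Suppose a solution of length $k-1$ has value $\theta=\theta_k$, and put $p=1/(\theta-1)$. Multiply that solution by $\sqrt{1-p^2}$ and prepend the pair $(p,1)$. The constraints still hold, and the new value is $(1+p)^2+(1-p^2)\theta=\theta^2/(\theta-1)$. ∎

**Lemma 7.** *The Hessians of $\bar f$, $\bar W$ and $\bar E_i$ are $O_k(1)$. Also $\|\nabla\bar W\|\le\Lambda^2N_0$ and $\bar f(0)-\inf\bar f\le\Lambda^5N$. In $\nabla\bar f$ and $\nabla\bar E_i$, the terms containing the derivative of a gate have total norm $O_k(1/\Lambda)$.*

*Proof.* We first bound the derivatives of long products. Let $h_1,h_2,\dots$ be $[0,1]$-valued functions of disjoint sets of variables, with Hessians bounded by $M$. Since $1-h_i\ge0$, we have $\|\nabla h_i\|^2\le2M(1-h_i)$. Hence
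$$\Big\|\nabla\prod_ih_i\Big\|^2\le2M\sum_i(1-h_i)\prod_{l\ne i}h_l\le2M,$$
because the sum is the probability of exactly one failure among independent trials. The block-diagonal part of the Hessian of the product has norm at most $M$. The rest has squared Frobenius norm at most $8M^2$, by the same argument with exactly two failures.

Say that a function has *scale* $r$ if its gradient is $O_k(1/r)$ and its Hessian is $O_k(1/r^2)$. The factor $\phi_t$ has scale $\ell_t$, and $\chi_j$ has scale $\Lambda^2r_j$. The factors of $\Pi_I\chi_j$ depend on distinct parts of $x$. So at level $j$, the gate $A_I$ has scale $\Lambda^3r_j$ and the gate $B_I$ has scale $\Lambda^2r_j$.

The functions that the gates multiply obey the following bounds, up to $O_k(1)$ factors.

| Gate | Value | Gradient | Hessian |
|---|---|---|---|
| $A_I$ in $\bar f$ or $\bar E_i$ | $\Lambda^2r_j$ | $1$ | $1$ |
| $B_P$ in $\bar E_i$ | $r_{j-1}$ | $1$ | $1$ |
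| $B_P$ in $\bar W$ | $r_{j-1}^2$ | $r_{j-1}$ | $1$ |

Only one block per level contributes at any point. The first two sums in $\bar f$ have a block-diagonal Hessian of norm $O(k)$. The product rule now gives all the derivative bounds, including $\|\nabla\bar W\|=O_k(r_0)\le\Lambda^2N_0$.

Finally, $\bar f(0)=0$, $\Psi_t\le3\ell_t$ and $\sum_t\ell_t\le k\Lambda^4N$. The last sum in $\bar f$ is $O_k(\Lambda^2r_1)$. So the gap is $O_k(\Lambda^4N)\le\Lambda^5N$. ∎

**Lemma 8.** *$\|\nabla\bar E_i\|\le1+O_k(1/\Lambda)$ everywhere.*

*Proof.* Apart from gate derivatives, the gradient has components only in the $z_j$. These are
$$\big(a_jA_{I_j}J_{2\Lambda^2r_j}(z_j)-q_jB_{I_{j-1}}J_{r_{j-1}}(z_j)\big)w_{I_j}.$$
Let $l\le k$ be the largest index with $B_{I_{l-1}}>0$, and apply (3).

- For $j>l$, both gates vanish.
- For $j<l$, both gates equal 1 and both Jacobians are the identity. The component is $p_jw_{I_j}$.
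- For $j=l$, either $A_{I_l}=0$ or $B_{I_{l-1}}=1$. In both cases, (2) places the matrix between $-q_l\,\mathrm{Id}$ and $p_l\,\mathrm{Id}$.

By Lemma 6, the squared norms of these components sum to at most 1. ∎

**Lemma 9.** *If $|y_N|<1$, then $\|\nabla\bar f\|^2\ge\theta_{k+1}-O_k(1/\Lambda)$.*

*Proof.* Since $\theta_{k+1}\le4k$, we may assume $\|\nabla\bar f\|\le2k$. In each part of $x$, the non-quadratic terms of $\bar f$ have gradient $O_k(1)$. The quadratic terms then force $\|s_t\|<\Lambda^2\ell_t$ and $\|z_j\|<\Lambda^2r_j$. So every map $\pi_r$ in $\bar f$ is locally the identity, and every $\chi_j$ equals 1. Therefore
$$\langle u_t,\nabla_{s_t}\bar f\rangle=\frac{y_t}{\Lambda\ell_t}-4k\Big[\Psi_t'(y_t)+\sum_{I:\,b(I)=t}A_I\,\phi\Big(\frac{|\omega_I|}{r_j}-1\Big)\Phi'(y_t)\Big]+O_k(1/\Lambda),$$
where $j$ is the level of $I$. All terms in the bracket are nonnegative. If $y_t\le3\ell_t$, none of them can equal 1, since the derivative would then be less than $-2k$.

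It follows that every $t$ is either *idle*, meaning $|y_t|<2$, or has $y_t>3\ell_t$. Accordingly $\phi_t$ is 0 or 1. So there is a chain of blocks $I_1\supseteq\dots\supseteq I_k$ with $S_{I_j}=A_{I_j}=1$.

Each endpoint $b(I_j)$ is idle, by induction on $j$. Indeed, $N$ is idle. If $b(I_j)$ is not the endpoint of its parent, then $S_{I_j}=1$ forces $\phi_{b(I_j)}=0$.

Thus $\Phi'(y_{b(I_j)})=1$, and the observation about the bracket gives $|\omega_{I_j}|<2r_j$. Since $r_j\ge\Lambda$, we obtain
$$\langle w_{I_j},\nabla_{z_j}\bar f\rangle=-a_j+O_k(1/\Lambda).$$
Squaring and summing over $j$ completes the proof. ∎

**Lemma 10.** *Suppose the algorithm uses fewer than $\tau N$ samples and receives the gradients of $\bar f+\bar W+\bar E_i$. Then its output has $|y_N|<1$ with probability tending to 1 as $d\to\infty$.*

*Proof.* Let $I_0,\dots,I_k$ be the blocks containing $i$. Call a point *blind at stage $i$* if $|y_t|<1$ for all $t>i$, and $|\omega_{I_j}|<r_j$ for all $j\ge1$. The blind points form an open set.

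On this set, $\Psi_t(y_t)=\phi_t=0$ for $t>i$. A block starting at $a>i$ has $\Pi_I=0$, because $\Pi_I$ contains the factor $\phi_a$. For the blocks $I_j$, the $\Phi$-terms vanish, and $\bar E_i$ cancels the terms $a_jA_{I_j}\omega_{I_j}$. Hence, on the blind set,
$$\bar f+\bar W+\bar E_i=U_i(x)+\sum_{j=1}^kB_{I_{j-1}}\big\langle r_{j-1}\xi_{I_{j-1}}-q_jw_{I_j},\ \pi_{r_{j-1}}(z_j)\big\rangle.\tag{4}$$
Here $U_i$ and the gates are computed with $\phi_t$ and $\Psi_t$ set to zero for $t>i$. They depend only on the $u_t$ with $t\le i$, the $w_I$ with $b(I)\le i$, and the $\xi_P$ with $i\notin P$.

Consider a surrogate run in which every query is answered from the right side of (4), with $g_P$ in place of $\xi_P$. Treat the output as a query in one further round, whose stage is at most $N-1$. If all surrogate queries are blind and no Gaussian is truncated, the real and surrogate runs coincide, by induction on the rounds.

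The numbers of queries and of Gaussians are bounded independently of $d$, and $\mathbb P(\|g_P\|>2)\to0$. So it suffices to show that one surrogate query, at stage $i$, is blind with probability tending to 1.

For $t>i$, the query is independent of $u_t$. Thus $\mathbb Ey_t^2\le(2\Lambda^2\ell_t)^2/d\to0$.

Next, fix $I_j=[a,b)$ and $w=w_{I_j}$. The earlier answers involve $w$ only through the vectors
$$Y_s=r_{j-1}g_s-q_jw,\qquad s=1,\dots,m,$$
one for each earlier sample whose stage lies in $I_j$. The Gaussians $g_s$ enter nowhere else. These samples belong to rounds starting at a count of at least $a\tau$, and the present round starts before $b\tau$. Hence $m\le\tau N_j$, and
$$mq_j^2/r_{j-1}^2\le\Lambda^{-5}.$$

If $m=0$, the query is independent of $w$ and we conclude as for $u_t$. Otherwise put $Y=\sum_sY_s$. Condition on the $Y_s$ and on all randomness other than $(w,g_1,\dots,g_m)$. This determines the query. The conditional density of $w$ depends only on $\langle w,Y\rangle$, so it is invariant under rotations fixing $Y$. For any unit vector $v$ determined by the query, it follows that
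$$|\langle w,v\rangle|\le\frac{|\langle w,Y\rangle|}{\|Y\|}+Z,\qquad\mathbb EZ^2\le\frac1{d-1}.$$

As $d\to\infty$, we have $\langle w,Y\rangle\to-mq_j$ and $\|Y\|^2\to mr_{j-1}^2+m^2q_j^2$ in probability. The ratio above therefore tends to a limit of at most $\Lambda^{-5/2}$. Take $v$ in the direction of $z_j$. Then, with probability tending to 1,
$$|\omega_{I_j}|\le4\Lambda^2r_j\cdot2\Lambda^{-5/2}<r_j.\qquad∎$$

## Appendix C. The remaining proofs

**Proof of Corollary 2.** Part (i) follows from Theorem 1 with a small enough slack.

For $k\ge2$ we have $\theta_{k+1}=\theta_k+1+1/(\theta_k-1)$. Hence $k\le\theta_k\le k+O(\log k)$. Apply Theorem 1 with slack $\gamma/2$, so that we may take $C=(2k)^A$ for a constant $A$.

For (ii), take the largest $k$ with $(2k)^{A2^k}\le\sigma$. Then $k\le\log_2\ln\frac1\epsilon$ for small $\epsilon$, so Theorem 1(i) applies. By maximality of $k$,
$$c_k/\sigma=\sigma^{1/(2^k-1)}\le(2k+2)^{4A}.$$

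For (iii), take $k=\lceil(1-\gamma/2)\log_2\ln\frac1\epsilon\rceil$. Theorem 1(ii) applies for small $\epsilon$, and $\ln(c_k/\sigma)=\Omega((\ln\frac1\epsilon)^{\gamma/2})$. ∎

**Proof of Theorem 3(ii).** Put $\delta^2=\alpha\zeta^2/(1-\alpha)$, so that $\epsilon\le(1-\alpha)\theta_{k+1}\delta^2$. Apply Proposition 5 with $\gamma=\alpha$ and with $\alpha L$ in place of $L$.

In each round, give $(1-\alpha)K$ workers the samples $f+E+W$. Give the others the samples $f-\frac{1-\alpha}\alpha E+W$. All samples are $L$-smooth, and the workers' objectives average to $f$. The heterogeneity is at most $\frac{1-\alpha}\alpha\delta^2=\zeta^2$.

The adversary takes over the second group and makes it imitate the first. The server then sees exactly the oracle of Proposition 5. Its cost is therefore at least $\alpha Tc_k/(CK)$. ∎

**Proof of Theorem 3(i).** The error of a robust aggregate also grows with the workers' sampling noise. We therefore replace Algorithm 1 by a method that takes large batches at its slow time scales. In this proof, $O(\cdot)$ hides absolute constants.

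*One round.* We use the following property of the coordinate-wise trimmed mean $\hat m$ (Allouah et al., 2023). For $\alpha\le\frac13$ and any set $\mathcal G$ of $(1-\alpha)K$ inputs with mean $\bar m$,
$$\|\hat m-\bar m\|^2\le O(\alpha)\,|\mathcal G|^{-1}\sum_{i\in\mathcal G}\|m_i-\bar m\|^2.$$

Suppose the server draws $m$ independent pairs $(x,x')$ for each worker, from a distribution with $L^2\mathbb E\|x-x'\|^2=D^2$. Each honest worker returns its average of $\nabla f(x;\xi)-\nabla f(x';\xi)$. The expected reports of all $K$ workers average to $\mathbb E[\nabla f(x)-\nabla f(x')]$, with mean squared deviation at most $4\zeta^2$. Removing $\alpha K$ of them moves this average by $O(\sqrt\alpha\,\zeta)$. So the trimmed mean estimates it with mean squared error
$$O(\alpha\zeta^2+D^2/m).\tag{5}$$
The same bound holds for estimating $\mathbb E\nabla f(x)$ from single points, with $D=\mathcal V$.

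*The protocol.* Round each $\rho_j=c_k^{1-2^{1-j}}$ down to a power of two, and let $R$ be a multiple of $\rho_k$. Cut $\{0,\dots,R-1\}$ into level-$j$ epochs of length $\rho_j$. Let $g_a^j$ be the average of $\nabla f(x_t)$ over epoch $a$.

Once the last iterate of this epoch is known, one round with batch size $B\rho_j$ produces an estimate $v_a^j$ of $g_a^j$. The step is $x_{t+1}=x_t-v_t/(2L)$, with $v_t=v_t^1$. At level $k$, the round uses single points drawn uniformly from the epoch.

At a level $j<k$, let epoch $a$ lie inside the level-$(j+1)$ epoch $b$, and put $\beta=1/(10k)$. Keep an anchor distribution $\pi_b$. It starts as the point mass at $x_0$, and evolves by
$$\pi_{b+1}=(1-\beta^2)\pi_b+\beta^2\,\mathrm{Unif}(\text{iterates of epoch }b).$$
Let $M_b=\mathbb E_{\pi_b}\nabla f$. The round draws $x$ uniformly from epoch $a$ and $x'$ from $\pi_b$, and returns an estimate $d_a$ of $g_a^j-M_b$. With bars denoting averages over $a\subseteq b$, set
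$$v_a^j=d_a+\hat M_b,\qquad\hat M_{b+1}=\hat M_b+\beta^2\bar d_b+\beta(v_b^{j+1}-\bar v_b^j).$$
The initial value $\hat M_0$ comes from one round at $x_0$ with batch size $\lceil\sigma^2\rceil$.

*Error recursion.* The next energy argument follows the analysis of the least-mean-squares filter by Hassibi et al. (1996). Put
$$e_a=d_a-g_a^j+M_b,\qquad u_b=\hat M_b-M_b,\qquad o_b=u_b+\bar e_b,\qquad h_b=v_b^{j+1}-g_b^{j+1}+\beta\bar e_b.$$
Then $u_{b+1}=u_b+\beta(h_b-o_b)$. We have $2\langle u_b,h_b\rangle\le\|u_b\|^2+\|h_b\|^2$ and $\|u_b\|^2-2\langle u_b,o_b\rangle=\|\bar e_b\|^2-\|o_b\|^2$. Therefore
$$\frac{\|u_{b+1}\|^2-\|u_b\|^2}\beta\le(1+2\beta)\|h_b\|^2+\|\bar e_b\|^2-(1-2\beta)\|o_b\|^2.$$
Moreover,
$$\|h_b\|^2\le(1+\beta)\big(\|v_b^{j+1}-g_b^{j+1}\|^2+\beta\|\bar e_b\|^2\big).$$
The average of $\|v_a^j-g_a^j\|^2$ over $a\subseteq b$ equals $\|o_b\|^2-\|\bar e_b\|^2+\operatorname{avg}_a\|e_a\|^2$.

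Let $\mathcal E_j$ be the average of $\mathbb E\|v_a^j-g_a^j\|^2$ over all level-$j$ epochs. Summing over $b$ gives
$$\mathcal E_j\le\Big(1+\frac1k\Big)\mathcal E_{j+1}+2\operatorname{avg}_a\mathbb E\|e_a\|^2+\frac{20k\rho_k}R\,\mathbb E\|u_0\|^2.\tag{6}$$

*Choice of parameters.* The two points of a level-$j$ pair are at most $(Z+1)\rho_{j+1}$ steps apart, where $Z\ge1$ is geometric with mean $\beta^{-2}$. As in Appendix A, the average of $\mathbb ED^2$ over these rounds is $O(k^4\rho_{j+1}^2\|v\|_R^2)$. By (5),
$$\operatorname{avg}_a\mathbb E\|e_a\|^2=O\Big(\alpha\zeta^2+\frac{k^4c_k}B\|v\|_R^2\Big),\qquad\mathcal E_k=O\Big(\alpha\zeta^2+\frac{c_k\epsilon}B\Big),\qquad\mathbb E\|u_0\|^2=O(\epsilon).$$
Iterating (6) yields
$$\|v-g\|_R^2=\mathcal E_1=O\Big(k\alpha\zeta^2+\frac{k^5c_k}B\big(\epsilon+\|v\|_R^2\big)+\frac{k^2\rho_k}R\,\epsilon\Big).$$

For small $\epsilon$ we have $\rho_k\le\sigma\le T$. Take $B$ and $R$ to be large constant multiples of $k^5c_k$ and $k^2T$, suitably rounded. Then (1) gives
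$$\|g\|_R^2\le\epsilon/2+O(k\alpha\zeta^2).$$
This is at most $\epsilon$ when $\kappa\ge C_0k$, so a uniformly chosen iterate has the required accuracy. The cost is $O(kBR+\sigma^2)=O(k^8Tc_k)$. ∎
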